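# A Short Proof That Discovering Unexpected Temporal Patterns Is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berger and Tuzhilin call a temporal pattern interesting if the ratio of its actual to its expected number of occurrences in a string exceeds a threshold. Their main theorem says that deciding whether there is an interesting pattern built from the bounded *before* operator is NP-complete. Here events are independent, and the alphabet and the pattern length are part of the input. We give a short, self-contained proof. It starts from a known encoding of CLIQUE, with one row per edge, and joins the rows with events that each appear only once. The proof works for equiprobable events and every fixed gap bound $K\ge2$, whereas the original reduction lets $K$ grow with the input. For $K=1$ the problem is solvable in polynomial time.

## 1 Introduction

Many pattern discovery problems are known to be intractable [2, 7, 8, 9]. In this paper we consider the one posed by Berger and Tuzhilin [1]: finding a pattern that occurs in a sequence of events more often than the probabilities of its events predict. Their Theorem 1 states that this problem is NP-complete. The only proof we know of is theirs, a reduction from CLIQUE that takes several pages.

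We present a shorter reduction, in which a pattern spells out the *complement* of a clique and occurs once for each edge of the clique. The only outside result it uses is the NP-completeness of CLIQUE. Section 2 reviews earlier work, Section 3 formulates the problem and states the results, and the Appendix contains the complete proof of the main theorem.

## 2 Characterization of Earlier Hardness Results

The related problems differ in two respects, shown in Table 1. The data is either a collection of records or a single string. The symbols of a pattern either have rigid positions or are separated by gaps of variable length.

| | Collection of records | Single string |
|---|---|---|
| Rigid positions | I | II |
| Variable gaps | III | IV |

**Table 1.** Types of pattern discovery problems.

**Class I.** This class includes finding a frequent itemset of a given size [7] and finding a pattern with wildcards that matches many strings. For the latter, Michael, Nicolas and Ukkonen [9, Lemma 7] reduce from CLIQUE by representing each edge by the vertices that are *not* its endpoints. The idea goes back at least to Johnson's proof for balanced complete bipartite subgraphs [5]. We borrow this encoding and prove what we need about it.

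**Class II.** The same paper [9, Section 4] carries hardness over to a single string, using Golomb rulers to control unintended occurrences. This is the closest earlier argument to ours. It achieves a binary alphabet, but its gaps have fixed lengths, so it concerns a different problem.

**Class III.** The standard example is the longest common subsequence of many strings, which Maier [8] proved NP-hard.

**Class IV.** Day et al. [2] show that it is NP-complete to decide whether some pattern with given gap constraints is *absent* from a string. The problem of [1] also belongs to this class. The reduction in [1] builds one block per vertex, repeats that vertex $|V|$ times inside the block, and separates the blocks by copies of one long dummy string. It then needs two counting arguments. One bounds the occurrences of patterns containing dummies, and the other bounds the occurrences that avoid the repeated vertex.

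The repetitions also leave a gap in that proof. Take any graph on six vertices and clique size 3. The pattern consisting of one vertex three times occurs at least $\binom63=20$ times, while 18 occurrences make it interesting. The reduction therefore answers "yes" even for a triangle-free graph, unless patterns are forbidden to repeat events. Our proof is valid with or without that restriction.

We keep from [1] the use of dummy separators and equal probabilities. However, we never reuse a dummy, a device familiar from generalized suffix trees [4]. Since our blocks contain no repetitions either, both counting arguments disappear. A pattern with a dummy occurs at most once, and any other pattern occurs at most once per block.

## 3 Discovering Unexpected Patterns: The Problem Formulation

Informally, $X\,\mathbf B_K\,Y$ says that event $Y$ follows event $X$ within $K$ steps. We consider chains of this operator and compare their counts with the counts expected in a random string.

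Formally, let $S=s_1\ldots s_n$ be a string over a finite alphabet of events. Each event $X$ has a positive rational probability $\Pr[X]$. As in Section 3 of [1], these probabilities are supplied with the input and events are independent.

For $1\le m\le n$, a *placement* of length $m$ is a sequence of positions $1\le i_1<\dots<i_m\le n$ with $i_{j+1}-i_j\le K$ for all $j<m$. Let $W_m\geq 1$ be the number of placements. An *occurrence* of the pattern
$$P=X_1\mathbf B_KX_2\mathbf B_K\cdots\mathbf B_KX_m$$
is a placement with $s_{i_j}=X_j$ for all $j$. We write $\mathsf A[P]$ for the number of occurrences. By linearity of expectation, the expected number is
$$\mathsf E[P]=W_m\prod_{j=1}^m\Pr[X_j].$$

**Definition 1 ([1]).** *The interestingness measure of $P$ is $\mathrm{IM}(P)=\mathsf A[P]/\mathsf E[P]$. Given a threshold $T$, the pattern is* interesting *if $\mathrm{IM}(P)>T$.*

**Problem (INTERESTINGNESS).** Given an alphabet with its probabilities, a string $S$, positive integers $K$ and $m\le n$, and a rational $T$, is some pattern $X_1\mathbf B_K\cdots\mathbf B_KX_m$ interesting?

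**Theorem 1.** *INTERESTINGNESS is NP-complete. It remains so when all events are equiprobable and $K$ is any fixed integer with $K\ge2$.*

**Proof:** See the Appendix.

The statement in [1] speaks of "an arbitrary $m$", and the proof there takes $m$ from the CLIQUE instance. We have accordingly made $m$ part of the input. The next theorem shows that, unless P = NP, this reading is necessary and the bound $K\ge2$ is best possible. Its first part is in the spirit of Theorem 2 of [1].

**Theorem 2.** *The problem is solvable in polynomial time (a) if no $m$ is given and patterns of every length up to $n$ are accepted, or (b) if $K=1$.*

**Proof:** We may assume $T\ge0$, so that only patterns occurring in $S$ matter.

(a) Let $P$ be such a pattern, of length $m$. Since $\mathsf A[P]\le W_m$ and $P$ is a subsequence of $S$,
$$\mathrm{IM}(P)\le\prod_{j=1}^m\Pr[X_j]^{-1}\le\prod_{i=1}^n\Pr[s_i]^{-1}.$$
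The right-hand side is the measure of the pattern that spells all of $S$. It suffices to test this one pattern.

(b) The patterns that occur are the substrings of length $m$. There are at most $n$ of them, and we count the occurrences of each. □

## 4 Conclusions and Future Work

We have given a short proof of the NP-completeness theorem of [1] and shown that hardness begins at gap bound 2. Like the original reduction, ours uses an alphabet that grows with the input and probabilities that need not equal the observed frequencies. It would be interesting to find equally short proofs for a fixed alphabet, or for probabilities estimated from the string itself.

## A Appendix: Proof of Theorem 1

Fix $K\ge2$. We reduce from CLIQUE, which asks whether a simple graph $G$ has $c$ pairwise adjacent vertices and is NP-complete [3, 6]. Let $G$ have $r$ vertices and edges $e_1,\dots,e_q$. We may assume $3\le c\le r$ and $q\ge1$, since the other instances are easy.

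**Construction.** Name the vertices $2,4,\dots,2r$, and let $U=\{1,2,\dots,2r\}$. The *row* $R_i$ lists $U\setminus e_i$ in increasing order. The *separator* $D_i$ consists of $K$ *dummy* events, each of which appears nowhere else. Put
$$S=R_1D_1R_2D_2\cdots R_qD_q,\qquad m=2r-c,\qquad t=\binom c2.$$
Give all $\sigma=2r+qK$ events the same probability. Every pattern of length $m$ then has the same expected count $\epsilon=W_m/\sigma^m$. Set $T=(t-1)/\epsilon$, so that

> a pattern of length $m$ is interesting if and only if it occurs at least $t$ times.

The construction takes polynomial time, because $W_m$ is computed by recurrence (1) below.

**Example.** Let $K=2$ and $c=3$, and let the edges be $\{2,4\},\{2,6\},\{4,6\},\{6,8\}$. Then $S$ is the following array, read line by line.

```
1 3 5 6 7 8   d1 d2
1 3 4 5 7 8   d3 d4
1 2 3 5 7 8   d5 d6
1 2 3 4 5 7   d7 d8
```

The pattern $1\,\mathbf B_2\,3\,\mathbf B_2\,5\,\mathbf B_2\,7\,\mathbf B_2\,8$ omits the triangle $\{2,4,6\}$ and occurs in the rows of its three edges.

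**From a clique to a pattern.** Let $C$ be a clique of size $c$, and let $P$ list the $m$ elements of $U\setminus C$ in increasing order. For each of the $t$ edges $e_i\subseteq C$, the pattern $P$ is a subsequence of $R_i$. Since $P$ contains every odd element of $U$, its consecutive events differ by at most 2. They are therefore at most $2\le K$ positions apart in $R_i$. So $P$ occurs in $t$ rows and is interesting.

**From a pattern to a clique.** We first dispose of the dummies.

**Lemma 1.** *A pattern containing a dummy occurs at most once in $S$.*

**Proof:** Two equal events of $S$ always have a whole separator between them, so any $K$ consecutive positions carry distinct events. Hence, in an occurrence of a given pattern, the position of one event determines the positions of the next and the previous events, and so determines the whole occurrence. A dummy has only one possible position. □

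Now let $P$ be an interesting pattern of length $m$. It occurs at least $t\ge3$ times, so it contains no dummy. Stepping over a separator takes a step of at least $K+1$, so every occurrence lies inside one row. Rows are strictly increasing, so $P$ consists of $m$ distinct elements of $U$ and occurs at most once per row. It therefore occurs in at least $t$ rows.

Let $C$ be the set of the $2r-m=c$ elements of $U$ that $P$ omits. If $P$ occurs in $R_i$, then it omits both endpoints of $e_i$, so $e_i\subseteq C$. Thus the $c$-element set $C$ contains at least $\binom c2$ edges. Every pair in $C$ is then an edge, and $C$ is a clique.

**Membership in NP.** For an arbitrary instance, the certificate is the pattern $P$. Let $a_j(i)$ count the occurrences of its first $j$ events that end at position $i$. With $[\,\cdot\,]$ denoting the indicator of a condition,
$$a_1(i)=[s_i=X_1],\qquad a_j(i)=[s_i=X_j]\sum_{h=\max(1,\,i-K)}^{i-1}a_{j-1}(h).\tag{1}$$
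Then $\mathsf A[P]=\sum_i a_m(i)$, and the same recurrence with every indicator replaced by 1 gives $W_m$. All these numbers count sets of positions, so they are at most $2^n$. Hence $\mathsf A[P]>T\,\mathsf E[P]$ can be checked exactly in polynomial time. This completes the proof of Theorem 1. □

We close with two remarks on the formulation. Neither is needed for the proof above.

First, the appendix of [1] uses a closed formula in place of $W_m$, which treats the end of the string slightly differently. Our reduction needs only that $\epsilon$ is positive, computable in polynomial time, and the same for all patterns of length $m$. That formula has these properties once $q\ge K$, which we may assume. So Theorem 1 holds with either expression.

Second, Theorem 1 also holds if $m$ is only an upper limit on the length, as in the algorithms of [1]. Every pattern occurs at most $q$ times in our string, and $W_{\ell+1}\le KW_\ell$ for every $\ell<n$. Since $\sigma>qK$, a pattern $P$ of length $\ell<m$ satisfies
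$$\mathrm{IM}(P)\le\frac{q\,\sigma^\ell}{W_\ell}\le\frac q\epsilon\left(\frac K\sigma\right)^{m-\ell}<\frac1\epsilon<T.$$
Thus no shorter pattern is interesting, and the same reduction applies.
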